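# LIMITING SUBJETS AND ESCAPE FROM NONSMOOTH SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that the limiting second order subjet of Ioffe and Penot governs the escape time of the stochastic proximal subgradient method. The function is assumed to be paraconvex (weakly convex), Lipschitzian on a compact domain, and definable in an o-minimal structure. The noise is bounded and nondegenerate. With steps of order $\gamma$, and with probability tending to one, the method leaves any compact set on which $(0,0)$ is not a limiting subjet within $\gamma^{-1-o(1)}$ steps. This exponent is optimal. With steps of order $k^{-\alpha}$, for any $0<\alpha<1$, almost surely $(0,0)$ is a limiting subjet at every cluster point. No active manifold and no genericity are required. A converse characterizes the limiting subjet by escape times.

## 1. INTRODUCTION

The Hessian of a smooth function gives a necessary condition for a minimum. It also tells where a noisy descent method cannot stay. A negative eigenvalue excludes convergence [3], [21], and small noise drives the method away in a time logarithmic in the noise level [11], [15]. Ioffe and Penot [14] developed the calculus of a nonsmooth substitute for the Hessian, the limiting subjet $\bar\partial^2f$ of viscosity theory [4], and left its applications open. Their object plays the first role, since $(0,0)\in\bar\partial^2f(x)$ at every local minimizer. We prove that it also plays the second.

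We consider paraconvex functions which are Lipschitzian on a compact domain and definable in an o-minimal structure (for instance, semialgebraic), with bounded nondegenerate noise. Theorem 5.1 says that, with high probability, the stochastic proximal subgradient method with step $\gamma$ spends at most $\gamma^{-1-o(1)}$ steps before leaving a compact set where $(0,0)\notin\bar\partial^2f$. Merely moving a fixed distance takes a number of steps of order $\gamma^{-1}$. Theorem 5.2 deduces that all cluster points satisfy the second order condition when the steps are of order $k^{-\alpha}$, $0<\alpha<1$. The avoidance theorems of [1], [7], [8] require a manifold along which $f$ is smooth and across which it is sharp. Here there may be no such manifold, and the critical points may be degenerate and nonisolated.

Two difficulties arise. First, near a degenerate critical point the iterates may drift much faster than the noise moves them. The instability can be seen only by an observer who follows this drift with an accuracy equal to an arbitrarily high negative power of the available time. In the smooth case a center manifold serves this purpose, and here we have none. Second, what the observer sees is still a nonsmooth function, depending on time, with no preferred unstable direction.

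The first difficulty is treated in Section 3. We show that rescaled trajectories converge to curves which are smooth on some interval, and we iterate this fact to approximate the iterates by a polynomial down to the scale of the noise. The second is treated in Section 4 by a blow-up argument. The motion of the observer adds a small linear term to $f$. The limiting subjet is the right object because it takes all such terms into account. Section 5 contains the main results, and Section 6 gives examples and a comparison with earlier work.

## 2. DEFINITIONS AND BASIC ESTIMATES

Let $X$ be a Euclidean space with inner product $(u|v)$.

**Definition 2.1** ([14]). A pair $(x^*,A)$, with $A$ symmetric, belongs to the *Fréchet subjet* $\partial^2_-f(x)$ if
$$f(x+v)\ge f(x)+(x^*|v)+\tfrac12(Av|v)+o(\|v\|^2).$$
The *limiting subjet* $\bar\partial^2f(x)$ consists of the limits of pairs in $\partial_-^2f(x_j)$, where $x_j\to x$ and $f(x_j)\to f(x)$.

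We call $x$ *second order stationary* if $(0,0)\in\bar\partial^2f(x)$. The following hypotheses, together with (H3) below, are in force throughout.

**(H1)** $f=g+h$. The function $h$ is convex, Lipschitzian on a compact convex set $D$, and $+\infty$ outside $D$. For some $\rho$, the function $g+\frac\rho2\|\cdot\|^2$ is finite and convex on a convex neighborhood of $D$.

**(H2)** $f$ is definable in an o-minimal expansion of the real field.

As $f$ is continuous on $D$, the graph of $\bar\partial^2f$ is closed. We write $\partial$ for the Fréchet subdifferential. A *run* is a sequence
$$x_{k+1}=\operatorname{prox}_{\gamma_kh}\big(x_k-\gamma_k(g_k+\xi_k)\big),\qquad g_k\in\partial g(x_k),\quad x_0\in D,$$
with deterministic steps $\gamma_k>0$. Here $x_k,g_k$ are $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable, for some filtration $(\mathcal F_k)$. If $h$ is the indicator function of $D$, this is the projected subgradient method.

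**(H3)** For some $B,b>0$ and all $v\in X$,
$$\|\xi_k\|\le B,\qquad \mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[(\xi_k|v)^2\mid\mathcal F_k]\ge b\|v\|^2 .$$

Multiplying $g,h,\xi_k$ by a constant and dividing $\gamma_k$ by it does not change the iterates. So we assume $\rho=1/4$.

**Lemma 2.1** (cf. [6]). *There is $M$ such that $\|x_{k+1}-x_k\|\le M\gamma_k$ and, whenever $v\in\partial f(z)$,*
$$\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-\gamma_k(v+\xi_k|x_k-z)+\tfrac14\gamma_k\|x_k-z\|^2+M\gamma_k^2. \tag{1}$$

*Proof.* For $z\in D$, the definition of the proximal map gives
$$\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-\gamma_k(g_k+\xi_k)-z\|^2+\gamma_k\big(h(z)-h(x_{k+1})\big).$$
Taking $z=x_k$ proves the first assertion. Hence $h(x_{k+1})=h(x_k)+O(\gamma_k)$. Now expand the square and use the inequalities
$$g(z)\ge g(x_k)+(g_k|z-x_k)-\tfrac18\|x_k-z\|^2,\qquad f(x_k)\ge f(z)+(v|x_k-z)-\tfrac18\|x_k-z\|^2.\qquad\square$$

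**Lemma 2.2.** *Let $\gamma_i\le\gamma$, let $w_i$ be $\mathcal F_i$-measurable, and let $k$ be a stopping time. With conditional probability at least $1-e^{-\Lambda/2B^2}$ given $\mathcal F_k$,*
$$-\sum_{k\le i<k'}\gamma_i(\xi_i|w_i)\le\tfrac14\sum_{k\le i<k'}\gamma_i\|w_i\|^2+\gamma\Lambda\quad\text{for all }k'>k.$$

*Proof.* Let $Y_{k'}$ be the left side minus the first term on the right. By Hoeffding's lemma, $\exp(Y_{k'}/2B^2\gamma)$ is a supermartingale. Apply the maximal inequality. $\square$

Our Lyapunov functions are built from the tilted Moreau envelope
$$\Phi(x,p)=\min_z\{f(z)+(p|z)+\tfrac12\|x-z\|^2\},\qquad F=\Phi(\cdot,0).$$
Let $z(x,p)\in D$ be the minimizer and put $w(x,p)=x-z(x,p)$. The following facts are standard. The function $\Phi$ is definable and of class $C^{1,1}$, with $\nabla_p\Phi=z$, $\nabla_x\Phi=w$ and $w-p\in\partial f(z)$. As functions of $x$, the maps $z$ and $w$ have Lipschitz constants $4/3$ and $1$. Finally,
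$$\Phi(x,p)=F(x-p)+(p|x)-\tfrac12\|p\|^2,\qquad z(x,p+p')=z(x-p',p). \tag{2}$$

Besides definable choice and $C^r$ cell decomposition [10], we use three facts about o-minimal structures.

**(O1)** In a definable family of maps of one real variable, the domain of each member splits into a uniformly bounded number of points and open intervals. On each of these intervals the map is $C^1$ with monotone coordinates [10].

**(O2)** A Painlevé–Kuratowski limit of closed sets from one definable family is definable. This is proved for Hausdorff limits in [9], [20]. The general case follows by mapping the space onto an open ball and taking closures.

**(O3)** The set $\mathcal V$ of critical values of $F$ is finite, and $\operatorname{dist}(F(x),\mathcal V)\le C\|\nabla F(x)\|$ on $D$. This follows from Kurdyka's inequality [16] and compactness.

Fix $\vartheta\in(0,1]$. A *$\gamma$-run* is a run with $\vartheta\gamma\le\gamma_k\le\gamma$. We always take $\gamma$ small, and we put
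$$\sigma=\sqrt\gamma,\qquad \ell=\log(1/\gamma),\qquad t_k=\sum_{i<k}\gamma_i,\qquad x(t)=x_k\ \text{ on }[t_k,t_{k+1}).$$
The letter $C$ denotes constants independent of $\gamma$ and of the run. An event has *overwhelming probability* if its complement has probability at most $e^{-\ell^2/C}$. This property is preserved when we intersect $\gamma^{-C}$ such events with a common constant.

## 3. POLYNOMIAL APPROXIMATION OF THE ITERATES

This section uses no second order assumption. Fix $\delta\in(0,1)$, an integer $n\ge1/\delta$, and $m=2n+1$. All time intervals are closed and contained in $[0,1/\gamma]$.

A *frame* is a pair of polynomials $c:\mathbb R\to X$ and $a:\mathbb R\to\mathbb R$, of degrees at most $m$ and $2m$. Given a frame, we attach to each point $(t,x)$ the quantities
$$z=z(x,\dot c(t)),\quad w=w(x,\dot c(t)),\quad e=\Phi(x,\dot c(t))-a(t),\quad \eta=(w|\dot c)+(z|\ddot c)-\dot a.$$
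Thus $e$ is the energy seen by an observer moving along $c$, and $\eta$ is its derivative in the direction $(1,\dot c)$. Since $de=\eta\,dt+(w|dx-dc)$ and $x=z+w$, we have
$$d\big(e-\tfrac12\|w\|^2\big)=\eta\,dt+(w\,|\,d(z-c)) \tag{3}$$
along every curve on which $t,x,z$ are $C^1$.

**Definition 3.1.** The path $x(\cdot)$ is *$s$-flat* on an interval $I$ of length $L$ if, in some frame,
$$\|z-c\|\le sL,\qquad |e|\le s^2L\qquad\text{at }(t,x(t))\text{ for all }t\in I.$$

If $s\le\ell^{-2}$ and $L\ge\ell^3$, Markov's inequality for polynomials shows that such a frame satisfies on $I$
$$\|\dot c\|\le1/\ell,\qquad \|\ddot c\|,\ \|\dddot c\|,\ |\ddot a|\le1. \tag{4}$$

**Theorem 3.1.** *Under (H1)–(H3) there is $K_1\ge1$ such that, with overwhelming probability, a $\gamma$-run is $K_1\sigma$-flat on some subinterval of $[0,\gamma^{-\delta}]$ of length at least $\ell^3$.*

The proof rests on three lemmas. The frame will depend on the whole path, so we need estimates valid in all frames at once. Call a polynomial of degree at most $2m$ *rounded* if its coefficients are multiples of $\gamma^{2m+3}$ of modulus at most $\gamma^{-2m-2}$. There are at most $\gamma^{-C}$ of them. A polynomial of degree at most $2m$ which is bounded by $1/\gamma$ on an interval of length one is within $O(\gamma^3)$, in $C^1[0,1/\gamma]$, of a rounded polynomial of no larger degree.

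**Lemma 3.2.** *With overwhelming probability the following holds for every interval $I$ of length at least one, every frame with $\|\dot c\|\le1$ on $I$, every $p$ with $\|p\|\le1$, and all $t'<t''$ in $I$:*
$$\Big[e+(p|z-c)\Big]_{t'}^{t''}\le\int_{t'}^{t''}\Big(\eta^p-\tfrac12\|w^p\|^2+\tfrac12\|p\|^2+C\sigma^2\Big)dt+\sigma^2\ell^2+C\|p\|^2. \tag{5}$$
*Here $e,z$ are evaluated at $(t,x(t))$, while $\eta^p,w^p$ are the values of $\eta,w$ at $(t,x(t)-p)$.*

*Proof.* Put $P=\dot c+p$, $P_k=P(t_k)$, $z_k=z(x_k,P_k)$ and $w_k=x_k-z_k$. Use $z_k$ as a competitor in the definition of $\Phi(x_{k+1},P_{k+1})$ and apply (1) with $v=w_k-P_k$. This gives
$$\Phi(x_{k+1},P_{k+1})-\Phi(x_k,P_k)\le\gamma_k\big[-\tfrac34\|w_k\|^2+(P_k-\xi_k|w_k)\big]+(P_{k+1}-P_k|z_k)+M\gamma_k^2. \tag{6}$$
With overwhelming probability, the conclusion of Lemma 2.2 with $\Lambda=\ell^2/2$ holds for all rounded $P$ and all starting indices with $t_k\le1/\gamma$. It then holds on $I$ for every $P$ under consideration, with an additional error $O(\gamma^2)$.

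Now sum (6). Since $\dot P$ and $\ddot P$ are bounded on $I$, replacing sums by integrals costs $O(\gamma)$ per unit time and $O(\gamma)$ at the endpoints. By (2), the increment of $\Phi(x(t),P(t))$ is therefore at most
$$\int_{t'}^{t''}\big(-\tfrac12\|w^p+p\|^2+(\dot c+p|w^p+p)+(\ddot c|z^p)+C\sigma^2\big)dt+\sigma^2\ell^2,$$
where $z^p$ is the value of $z$ at $(t,x(t)-p)$. Subtract the increment of $a+(p|c)$ and use $\Phi(x,\dot c+p)=\Phi(x,\dot c)+(p|z)+O(\|p\|^2)$. $\square$

The next lemma bounds the time dependence of the energy. Its proof adapts the talweg arguments of [5], [16].

**Lemma 3.3.** *There is $\kappa_0\ge1$ with the following property. For any frame, any $s\in[\sigma,1]$ and any interval $I$ of length $L\ge\ell^3$, there is an interval $J\subset I$ of length $L/\kappa_0$ such that*
$$|\eta|\le\kappa_0\big(s^2+s\|w\|+\ell^{-1}\|w\|^2\big) \tag{7}$$
*at all points $(t,x)$ with $t\in J$ and*
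$$\operatorname{dist}(x,D)\le1,\qquad\|z-c\|\le2sL,\qquad|e|\le2(s^2L+\|w\|^2). \tag{8}$$

*Proof.* Let $\mu(t)$ be the maximum of $|\eta|/(s^2+s\|w\|+\ell^{-1}\|w\|^2)$ over the compact set (8), with $\mu(t)=0$ if this set is empty. Choose a maximizer definably in $t$ and in the parameters, namely $s,L,\ell$ and the coefficients of the frame. Along this selection write $e=(s^2L+\|w\|^2)\tilde e$. By (3), except at finitely many points of its domain,
$$\mu\le L\Big|\frac{d\tilde e}{dt}\Big|+3\ell\,\Big|\frac d{dt}\log(s^2+\|w\|^2)\Big|+\frac1s\Big\|\frac d{dt}(z-c)\Big\|.$$
The three differentiated functions have oscillations $O(1)$, $O(\ell)$ and $O(sL)$. Hence (O1) gives $\int_I\mu\le CL$. The set $\{\mu\le2C\}$ then has measure at least $L/2$, and it has a bounded number of components. One of them contains the required interval. $\square$

The third lemma is deterministic. It is an improvement of flatness proved by compactness, as in regularity theory (see for instance [23]).

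**Lemma 3.4.** *There are $K_1\ge1$ and $\varepsilon_0>0$ such that the following holds for small $\gamma$. Let a path satisfy the conclusion of Lemma 3.2 and be $s$-flat on an interval of length $L\ge\ell^3$, where $K_1\sigma\le s\le\ell^{-2}$. Then, for some $\varepsilon\in[\varepsilon_0,1/2]$, it is $\varepsilon^ns$-flat on a subinterval of length $\varepsilon L$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples, indexed by $j$, with $\gamma\to0$ and $s/\sigma\to\infty$, in which no $\varepsilon\in[1/j,1/2]$ works. Take $J$ from Lemma 3.3 and write $t=\min J+L\tau$, where $0\le\tau\le1/\kappa_0$.

*Step 1: the limit curve.* Along the path put
$$y_j=\frac{z-c}{sL},\qquad E_j=\frac e{s^2L},\qquad v_j^p=\frac{w^{sp}}s,\qquad\omega_j^p=\frac{\eta^{sp}}{s^2}.$$
For fixed $p\in X$, inequality (5) applied to $sp$ gives, uniformly in $\tau'<\tau''$,
$$\big[E_j+(p|y_j)\big]_{\tau'}^{\tau''}\le\int_{\tau'}^{\tau''}\big(\omega^p_j-\tfrac12\|v_j^p\|^2+\tfrac12\|p\|^2\big)d\tau+o(1). \tag{9}$$
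Passing from $x(t)$ to $x(t)-sp$ changes $z$ by at most $2s\|p\|$, and changes $e$ by at most $s^2(\|p\|\|v_j^p\|+\|p\|^2)$. So the shifted point satisfies (8) for large $j$, and (7) yields
$$|\omega_j^p|\le C+\tfrac14\|v_j^p\|^2, \tag{10}$$
with $C$ independent of $p$.

Thus the bounded functions $E_j+(p|y_j)-(C+\frac12\|p\|^2)\tau$ are nonincreasing up to $o(1)$. By Helly's theorem we may assume that $E_j\to E$ and $y_j\to y$ pointwise. The function $E-C\tau$ is nonincreasing. Optimizing over $p$ gives, for increments over any interval,
$$\|\Delta y\|^2\le2\Delta\tau\,(C\Delta\tau-\Delta E).$$
By the Cauchy–Schwarz inequality, $y$ is absolutely continuous.

*Step 2: the limit of the jets.* Let $\Gamma_j$ be the closed set of all points
$$(\tau,y,u,v,\omega)=\Big(\tau,\ \frac{z-c}{sL},\ \frac{e-\frac12\|w\|^2}{s^2L},\ \frac ws,\ \frac\eta{s^2}\Big),\qquad(t,x)\in J\times X.$$
These sets belong to one definable family. We may assume that they converge to a set $\Gamma$, which is definable by (O2). By (3), the form $du-(v|dy)-\omega\,d\tau$ vanishes along $C^1$ curves in $\Gamma_j$.

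It also vanishes along any compact definable $C^1$ arc in $\Gamma$. Indeed, choose definably a nearest point of $\Gamma_j$ to each point of the arc. The resulting curves converge uniformly to the arc. By (O1) they have uniformly bounded variation and a bounded number of $C^1$ pieces, and their jumps tend to zero. So the Stieltjes integrals of the form converge.

Take a $C^{m+1}$ cell decomposition compatible with $\Gamma$, with the coordinates in the order written. The form vanishes on each cell contained in $\Gamma$. Such a cell projects submersively onto a cell of $(\tau,y,u)$-space. The latter cannot be a band in the $u$-direction, for $\partial/\partial u$ would then lift to a tangent vector on which the form equals one. So it is the graph of a $C^{m+1}$ function $\phi$ on a cell $\Sigma$ of $(\tau,y)$-space. At every point of $\Gamma$ above this graph we have
$$d\phi=(v|dy)+\omega\,d\tau\quad\text{on }T\Sigma. \tag{11}$$
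This is a projection formula of the kind found in [2], [24].

*Step 3: the limit curve is smooth on an interval.* By (10), Fatou's lemma applies to (9). It gives the same inequality for $E,y$, with no error term and with
$$Q^p=\limsup_j\big(\omega_j^p-\tfrac12\|v_j^p\|^2\big)$$
in place of $\omega^p_j-\frac12\|v_j^p\|^2$. In particular $Q^p$ is integrable. Where $Q^p(\tau)$ is finite, (10) shows that it is attained along a subsequence on which $(v_j^p,\omega_j^p)$ converges to some $(v^p,\omega^p)$. By the estimates on the shift in Step 1,
$$(\tau,y(\tau),E(\tau),v^p,\omega^p)\in\Gamma,\qquad Q^p(\tau)=\omega^p-\tfrac12\|v^p\|^2. \tag{12}$$

Cells are locally closed and $y$ is continuous. By Baire's theorem, $(\tau,y(\tau))$ stays in a single cell $\Sigma$ on some open interval. By (12), almost everywhere on this interval $E(\tau)$ is the value of one of finitely many continuous functions $\phi_1<\dots<\phi_N$ on $\Sigma$. Shrink the interval around a point of continuity of $E$. Then $E(\tau)=\phi(\tau,y(\tau))$ almost everywhere for a single $\phi$. This equality holds everywhere on the interval, because $E-C\tau$ is monotone.

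For almost every $\tau$ in this interval and every $p$ with rational coordinates, (11), (12) and the limit of (9) give
$$\omega^p+(v^p|\dot y)+(p|\dot y)=\dot E+(p|\dot y)\le\omega^p-\tfrac12\|v^p\|^2+\tfrac12\|p\|^2.$$
This says that $\|v^p+\dot y\|\le\|p-\dot y\|$. Letting $p\to\dot y$ and using (11) again, we obtain
$$(1,\dot y)\in T\Sigma,\qquad(\dot y|y')=-d\phi(0,y')\quad\text{whenever }(0,y')\in T\Sigma.$$
As $\tau$ is a submersion on $\Sigma$, these conditions determine $\dot y$ as a $C^m$ function of the point of $\Sigma$. Hence $y$ and $E$ are $C^{m+1}$ on the interval. The almost monotone functions of Step 1 have continuous limits there, so the convergence of $y_j$ and $E_j$ is locally uniform.

*Step 4: the new frame.* At a point $\tau_0$ of the interval, let $q$ be the Taylor polynomial of degree $m$ of $y$, and let $q_0$ be that of $E+(q'|y)$. Both remainders are $O(\varepsilon^{2n+2})$ on $[\tau_0,\tau_0+\varepsilon]$. Fix $\varepsilon\le1/2$ so small that they are at most $\frac12\varepsilon^{2n+1}$. Consider the frame
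$$\tilde c=c+sLq(\tau),\qquad\tilde a=a+s(q'(\tau)|c)+s^2Lq_0(\tau).$$
The velocity of $\tilde c$ is $\dot c+sq'$. Therefore, along the path,
$$\tilde z-\tilde c=sL\big(y_j-q+O(1/L)\big),\qquad\tilde e=s^2L\big(E_j+(q'|y_j)-q_0+O(1/L)\big).$$
For large $j$ these are bounded by $\varepsilon^{n+1}sL$ and $\varepsilon^{2n+1}s^2L$ on a time interval of length $\varepsilon L$. So the path is $\varepsilon^ns$-flat there, a contradiction. $\square$

*Proof of Theorem 3.1.* Work on the event of Lemma 3.2. In the zero frame the path is $s_0$-flat on $[0,L_0]$, with $s_0=\ell^{-2}$ and $L_0=\gamma^{-\delta}$. Apply Lemma 3.4 repeatedly, as long as $s_i\ge K_1\sigma$. We have $s_i=s_0(L_i/L_0)^n$, so $s_i\ge\sigma$ implies
$$L_{i+1}\ge\varepsilon_0\sigma^{1/n}L_0\ge\varepsilon_0\gamma^{-\delta/2}\ge\ell^3.$$
The iteration therefore continues until $s_i<K_1\sigma$, and the last interval has length at least $\ell^3$. $\square$

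## 4. INSTABILITY AT THE SCALE OF THE NOISE

Fix a compact set $S\subset D$ containing no second order stationary point, and constants $\kappa,K\ge1$. Given a frame, the *magnification* at $(t,x)$ is the function
$$G(\tau,Y)=\sigma^{-2}\big[e\big(t+\tau,\ x+c(t+\tau)-c(t)+\sigma Y\big)-e(t,x)\big],\qquad\tau\ge0.$$
We write $\nabla$ for the gradient in $Y$. Then $\nabla G=w/\sigma$ and $\partial_\tau G=\eta/\sigma^2$, and $\nabla G(\tau,\cdot)$ has Lipschitz constant one.

**Definition 4.1.** The point $(t,x)$ is *admissible* if $x\in S$ and one of the following holds:

(i) $\|w\|^2\ge K\sigma^2$;

(ii) the bounds (4) hold on $[t,t+\ell]$, and wherever $\tau,\|Y\|,|G|,\|\nabla G\|\le\ell$ we have
$$|\partial_\tau G|\le\kappa(1+\|\nabla G\|). \tag{13}$$

Below $w_i$ denotes the value of $w$ at $(t_i,x_i)$.

**Theorem 4.1.** *Under (H1)–(H3), a $\gamma$-run has the following property with overwhelming probability. If, in a rounded frame, $(t_i,x_i)$ is admissible for $k\le i<k'$, where $t_{k'}\le1/\gamma$, then*
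$$\sum_{k\le i<k'}\gamma_i\|w_i\|^2\ge\sigma^2\Big(\frac K2(t_{k'}-t_k)-\ell^2\Big).$$

It is essential that $K$ is arbitrary. We need two lemmas. The first is a variant, at infinity, of the finiteness of characteristic exponents in [17].

**Lemma 4.2.** *Let $G$ be a definable locally Lipschitzian function on $\mathbb R_+\times X$ which is differentiable in $Y$. Suppose that $|(G\circ\zeta)'|\le C(1+\|\nabla G\|)\|\zeta'\|$ almost everywhere along every $C^1$ curve $\zeta$. Then for every $K_0>0$ there is $\beta\in(1,2)$ for which the following set is bounded:*
$$\{\zeta=(\tau,Y):\ G(\zeta)\le-\tfrac12\|\zeta\|^\beta,\quad\|\nabla G(\zeta)\|\le K_0\|\zeta\|^{\beta-1}\}.$$

*Proof.* Let
$$\mathcal W=\{\zeta:\ \|\zeta\|(1+\|\nabla G(\zeta)\|)\le-2(K_0+1)G(\zeta)\}.$$
For $r>0$ let $U_r$ be the set of values of $-G$ on $\mathcal W\cap\{\|\zeta\|=r\}$. For $u\in U_r$ choose definably a point $\zeta(r,u)$ where this value is taken. By (O1), $U_r$ splits into at most $N$ points and intervals, on each of which $\zeta(r,\cdot)$ is $C^1$ and has length at most $Cr$. Here $N$ and $C$ do not depend on $r$. On such an interval $1\le C(u/r)\|\partial_u\zeta\|$. So $\log u$ has bounded oscillation on each piece.

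Suppose the set in the statement is unbounded for a rational $\beta$. Then it contains a definable curve $\zeta_\beta(r)$ with $\|\zeta_\beta(r)\|=r$, defined for large $r$. By (O1) and l'Hôpital's rule, $\zeta_\beta'$ is bounded. Integration gives
$$\tfrac12r^\beta\le-G(\zeta_\beta(r))\le C_\beta r^\beta.$$
Moreover $\zeta_\beta(r)\in\mathcal W$. For large $r$, different exponents thus give values in different pieces of $U_r$. Hence there are at most $N$ such exponents. $\square$

**Lemma 4.3.** *There is $R\ge K$ such that the following holds for small $\gamma$. In any frame, for any $\gamma$-run started at time $t_k$ from an admissible point, there is $k'>k$ with $t_{k'}-t_k\le R$ and*
$$\mathbb E\sum_{k\le i<k'}\gamma_i\min\big(\sigma^{-2}\|w_i\|^2,R\big)\ge K(t_{k'}-t_k).$$

*Proof.* In case (i) take $k'=k+1$. So consider a sequence of data, indexed by $j$, with $\gamma\to0$, which satisfy (ii) and $\|w_k\|^2<K\sigma^2$. It suffices to prove the conclusion along a subsequence, with some fixed $R$. Let $G_j$ be the magnification at the starting point, and put
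$$\tau_i=t_i-t_k,\qquad Y_i=\sigma^{-1}\big(x_i-x_k-c(t_i)+c(t_k)\big).$$

*Step 1: the limit function.* We have $G_j(0,0)=0$ and $\|\nabla G_j(0,0)\|^2\le K$. Fix $r\ge1$ and consider the truncated cone
$$0\le\tau\le r,\qquad\|Y\|\le r+2\kappa(r-\tau).$$
Where (13) holds, the solutions of $\dot Y=-\partial_\tau G_j\,\nabla G_j/(1+\|\nabla G_j\|^2)$ satisfy $\|\dot Y\|<2\kappa$ and $|dG_j/d\tau|\le2\kappa$. Follow them backward to $\tau=0$. This bounds $G_j$ on the cone, independently of $j$, for as long as $|G_j|,\|\nabla G_j\|\le\ell$ there. The Lipschitz property of $\nabla G_j$ then bounds $\nabla G_j$ too. Since $\ell\to\infty$, by continuity these bounds hold on the whole cone.

Thus (13) holds on each bounded set for large $j$. Along a subsequence, $G_j\to G$ and $\nabla G_j\to\nabla G$ locally uniformly. The function $G$ is definable by (O2). It satisfies the hypothesis of Lemma 4.2, whose integrated form passes to the limit.

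*Step 2: quadratic descent.* We claim that
$$\liminf_{\|Y\|\to\infty}G(0,Y)/\|Y\|^2<0. \tag{14}$$
This is the only place where the hypothesis on $S$ is used. We may assume that the starting points $x=x_k$ converge to some $\bar x\in S$. By (4), $P=\dot c(t_k)\to0$. By (2),
$$G_j(0,Y)=\sigma^{-2}\big[F(x-P+\sigma Y)-F(x-P)+\sigma(P|Y)\big].$$
Also $\nabla F(x-P)=w_k-P\to0$, so $\nabla F(\bar x)=0$.

Suppose (14) fails, and let $\varepsilon>0$. Then $G(0,\cdot)+\varepsilon\|\cdot\|^2$ is coercive, so the functions $G_j(0,\cdot)+\varepsilon\|\cdot\|^2$ have a bounded sequence of local minimizers. These give points $x'\to\bar x$ with $(\nabla F(x'),-2\varepsilon\,\mathrm{Id})\in\partial^2_-F(x')$. For $z'=z(x',0)$ and all $v$ we have
$$f(z'+v)-f(z')\ge F(x'+v)-F(x').$$
So the same pair belongs to $\partial_-^2f(z')$, and $z'\to\bar x$. Hence $(0,-2\varepsilon\,\mathrm{Id})\in\bar\partial^2f(\bar x)$. Letting $\varepsilon\to0$ shows that $\bar x$ is second order stationary, a contradiction.

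*Step 3: perturbed envelopes.* The function $G_j(\tau,\cdot)$ is the Moreau envelope of
$$u(\tau,Z)=\sigma^{-2}\big[f(z)+(\dot c(t)|z)-a(t)-e(t_k,x_k)\big],$$
where $t=t_k+\tau$ and $z=x_k+c(t)-c(t_k)+\sigma Z$. Let $\Psi(\tau,Z)$ be a fixed convex $C^2$ function whose Hessian has norm at most $2$. Put
$$G_j^\Psi(\tau,Y)=\min_Z\{u(\tau,Z)+\Psi(\tau,Z)+\tfrac12\|Y-Z\|^2\}.$$
Let $Z$ be the minimizer, and set $W=Y-Z$ and $p=\nabla\Psi(\tau,Z)$. Then $W-p\in\partial u(\tau,Z)$, so
$$\nabla G_j(\tau,Y-p)=W-p,\qquad G_j(\tau,Y-p)=u(\tau,Z)+\tfrac12\|W-p\|^2. \tag{15}$$
The minimizer is $4/3$-Lipschitzian in $Y$, and it equals $Z_0=-\nabla G_j(\tau,0)$ when $Y=\nabla\Psi(\tau,Z_0)$. Hence $Z,W,p$ are bounded on bounded sets of $(\tau,Y)$, uniformly for large $j$.

Argue as for (6), keeping the competitor $z$ fixed in the original coordinates and applying (1) with $v=\sigma(W-p)-\dot c$. Up to $O(\gamma_i)$, the terms $u$ and $\Psi$ change by
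$$\gamma_i\sigma^{-2}\big((\ddot c|z)-\dot a\big)\qquad\text{and}\qquad\gamma_i\big(\partial_\tau\Psi-\sigma^{-1}(p|\dot c)\big).$$
Here we used (4). The terms involving the frame, including the term $\gamma_i\sigma^{-1}(\dot c|W)$ from (1), add up to $\gamma_i\partial_\tau G_j(\tau_i,Y_i-p)$. Using (13), we obtain on each bounded set, for large $j$,
$$G_j^\Psi(\tau_{i+1},Y_{i+1})\le G_j^\Psi(\tau_i,Y_i)+\gamma_i\Delta-\gamma_i\sigma^{-1}(\xi_i|W), \tag{16}$$
where
$$\Delta=-\tfrac34\|W\|^2+(p|W)+\kappa(1+\|W-p\|)+\partial_\tau\Psi(\tau_i,Z)+C.$$
The constant $C$ depends neither on $\Psi$ nor on the bounded set.

*Step 4: a region of escape.* Take $\Psi=\varrho^\beta$, where $\varrho=(1+\tau^2+\|Z\|^2)^{1/2}$ and $1<\beta<2$, and write $H=G_j^\Psi$. Then $\|p\|$ and $|\partial_\tau\Psi|$ are at most $2\varrho^{\beta-1}$. By (15), $\|\nabla G_j(\tau,Y)\|\ge\|W\|-2\|p\|$. So there is a constant $K_2$, independent of $\beta$, such that
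$$\|W\|\ge K_2\varrho^{\beta-1}\quad\Longrightarrow\quad\Delta\le-\tfrac12\|W\|^2\ \text{ and }\ \|\nabla G_j(\tau,Y)\|\ge\tau^{\beta-1}. \tag{17}$$
Choose $\beta$ by Lemma 4.2, with $K_0=K_2+3$.

We claim that there is $\Lambda_0$ such that, on each bounded set and for large $j$, the inequality $H\le-\Lambda_0$ implies the hypothesis of (17). Indeed, suppose that $H\le-\Lambda_0$ and $\|W\|<K_2\varrho^{\beta-1}$. At the point $\zeta=(\tau,Y-p)=(\tau,Z+W-p)$, formula (15) gives
$$\|\nabla G(\zeta)\|\le(K_2+2)\varrho^{\beta-1}+1,\qquad G(\zeta)\le1-\Lambda_0-\varrho^\beta+C\varrho^{2\beta-2}.$$
Since $2\beta-2<\beta$, a large $\Lambda_0$ forces $-G(\zeta)$, and hence $\|\zeta\|$, to be large. Then $\varrho$ is large and $\|\zeta\|/\varrho$ is close to one. So $\zeta$ belongs to the bounded set of Lemma 4.2, which is impossible for large $\Lambda_0$.

Put $\Lambda_1=2B^2\log4$, and suppose that $H\le-\Lambda_0-\Lambda_1$ at a stopping time. Apply Lemma 2.2 to the vectors $\sigma W$. By (16), (17) and induction, with conditional probability at least $3/4$ we have $H\le-\Lambda_0$ from then on, until $(\tau_i,Y_i)$ leaves the bounded set under consideration.

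*Step 5: reaching this region.* For a point $Y^*$ put $Z^*(\tau)=Y^*-\nabla G_j(\tau,Y^*)$. If $\tau\le2$, $\|Y-Z^*\|\le3$ and $j$ is large, then
$$H(\tau,Y)\le G_j(\tau,Y^*)+\Psi(\tau,Z^*)+5\le G(0,Y^*)+C(1+\|Y^*\|)^\beta.$$
The last inequality follows from (13) and the linear growth of $\nabla G_j$, and $C$ does not depend on $Y^*$. By (14), we can fix $Y^*$ so that the right side is at most $-\Lambda_0-\Lambda_1$.

Now use Step 3 with $\Psi^*(Z)=\frac12\|Z-Y^*\|^2$, and let $Z,W$ refer to this choice. Put
$$Q=G_j^{\Psi^*}(\tau,Y)-G_j(\tau,Y^*).$$
The function $u+\Psi^*$ is $3/4$-strongly convex in $Z$. It has minimum $G_j(\tau,Y^*)$ at $Z^*$, and $W$ is a subgradient of it at $Z$. Therefore
$$\tfrac13\big(\|Z-Z^*\|^2+\|W\|^2\big)\le Q\le2\|W\|^2.$$
In particular, $Q\le1$ implies $\|Y-Z^*\|\le3$. For $\tau_i\le T$, inequality (16) gives
$$Q_{i+1}\le Q_i+C_T\gamma_i(1+Q_i)-\gamma_i\sigma^{-1}(\xi_i|W) \tag{18}$$
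on each bounded set, for large $j$, with $C_T$ independent of that set.

Let $Q^*$ bound the initial values of $Q$, and put
$$\Theta_i=1+(Q^*+1)(1-\tau_i)-Q_i.$$
Initially $\Theta\ge2$. Stop as soon as $Q_i\le1$ or $\Theta_i\le0$; this happens before $\tau=2$. Until then, the noise term in (18) is $O(\sigma)$ and has conditional variance at least $\vartheta b\gamma_i/2$, while the drift of $\Theta$ is at least $-C\gamma_i$. Since $e^y\ge1+y+y^2/4$ for $|y|\le1$, the stopped process $e^{\theta\Theta_i}$ is a submartingale if $\theta$ is a large constant and $j$ is large. As $\Theta\le Q^*+2$, we stop with $Q\le1$ with probability at least
$$\pi_0=(e^{2\theta}-1)\,e^{-\theta(Q^*+2)}>0.$$

*Step 6: conclusion.* Choose $T>2$ so that
$$\frac{\pi_0}2\int_2^T\tau^{2\beta-2}d\tau>K(T+1).$$
By (18), the process $e^{-C_T\tau_i}(1+Q_i)$, stopped at time $T$ or on leaving a ball, is a supermartingale for large $j$. So there is a fixed ball which $Y_i$ leaves before time $T$ with probability at most $\pi_0/4$.

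By Steps 4 and 5, with probability at least $\pi_0/2$ we have
$$\sigma^{-1}\|w_i\|=\|\nabla G_j(\tau_i,Y_i)\|\ge\tau_i^{\beta-1}\quad\text{whenever }2\le\tau_i<T.$$
The conclusion follows for large $j$, with $R=T^2+K$ and with $k'$ the first index such that $\tau_{k'}\ge T$. $\square$

*Proof of Theorem 4.1.* Fix a rounded frame and an index $k$. Apply Lemma 4.3 repeatedly to the conditional law of the future of the run, each time taking the least possible $k'$. This cuts the run into blocks, for as long as the starting points of the blocks are admissible.

Let $T_\nu\le R$ be the duration of block $\nu$, which is known at its start. Let $N_\nu\le R^2$ be the truncated sum of Lemma 4.3 over this block. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(R^{-2}\sum_\nu(KT_\nu/2-N_\nu)\Big)$$
is a supermartingale. So, with overwhelming probability, all partial sums of $KT_\nu/2-N_\nu$ are at most $\ell^2/2$. An incomplete last block costs at most $KR$. Finally, there are at most $\gamma^{-C}$ choices of the frame and of $k$. $\square$

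## 5. THE MAIN RESULTS

We now state the theorems for steps of constant order and for decreasing steps. Their consequences come next, and then their proofs.

**Theorem 5.1.** *Assume (H1)–(H3). Let $S\subset D$ be a compact set such that $(0,0)\notin\bar\partial^2f(x)$ for all $x\in S$, and let $\delta>0$ and $\vartheta\in(0,1]$. There are $c_0,\bar\gamma>0$ such that, for $\gamma<\bar\gamma$, every run with $\vartheta\gamma\le\gamma_k\le\gamma$ satisfies*
$$\mathbb P\big(x_k\in S\ \text{ for all }k\le\gamma^{-1-\delta}\big)\le\exp(-c_0\log^2\gamma).$$

In particular, with overwhelming probability the method enters any prescribed neighborhood of the set of second order stationary points within $\gamma^{-1-\delta}$ steps. By Lemma 2.1, the exponent $1$ cannot be lowered.

**Theorem 5.2.** *Assume (H1)–(H3), and let $c_1k^{-\alpha}\le\gamma_k\le c_2k^{-\alpha}$ for $k\ge1$, where $c_1>0$ and $0<\alpha<1$. Then, almost surely, every cluster point $\bar x$ of the run satisfies $(0,0)\in\bar\partial^2f(\bar x)$.*

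Theorem 5.2 extends to a closed unbounded $D$ on the event that the iterates are bounded, provided the other hypotheses hold on bounded sets. To see this, add to $h$ the indicator function of a large ball, and use the same noise. The two runs can be taken equal as long as the original one stays inside the ball.

The first corollary shows that escape times determine the whole limiting subjet.

**Corollary 5.3.** *Assume (H1)–(H3). Let $\bar x\in D$, and let $q$ be a quadratic polynomial with gradient $x^*$ at $\bar x$ and Hessian $A$. For quadratic polynomials $q_1$, consider runs for $f-q_1$ with constant step $\gamma\to0$.*

(a) *If $(x^*,A)\notin\bar\partial^2f(\bar x)$, there is a neighborhood $U$ of $\bar x$ with the following property. For every $q_1$ close to $q$ and every $\delta>0$, every run leaves $U$ within $\gamma^{-1-\delta}$ steps with probability tending to one.*

(b) *If $(x^*,A)\in\bar\partial^2f(\bar x)$, then for every neighborhood $U$ of $\bar x$ there are $q_1$ arbitrarily close to $q$, a starting point and $c_0>0$ such that the run stays in $U$ for $e^{c_0/\gamma}$ steps with probability tending to one.*

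*Proof.* (a) The graph of $\bar\partial^2f$ is closed, and
$$\bar\partial^2(f-q_1)(x)=\bar\partial^2f(x)-(\nabla q_1(x),\nabla^2q_1)$$
by [14, Corollary 5.4]. So Theorem 5.1 applies to $f-q_1$ on a fixed compact neighborhood of $\bar x$ in $D$.

(b) Take $(x_1^*,A_1)\in\partial_-^2f(x')$, with $(x',x_1^*,A_1)$ close to $(\bar x,x^*,A)$. Let $q_1$ have the jet $(x_1^*,A_1-\varepsilon\,\mathrm{Id})$ at $x'$. Then $x'$ is a strict local minimizer of $f-q_1$, and hence of its envelope $F$.

To leave a small ball around $x'$, the values $F(x_k)$ must cross upward a fixed compact interval disjoint from $\mathcal V$. During this crossing $\|\nabla F\|$ is bounded below. By (6) with $P=0$ and Lemma 2.2, the probability that such a crossing begins at a given step is at most $e^{-1/C\gamma}$. Sum over the steps. $\square$

The calculus of [14] now applies to the output of the method.

**Corollary 5.4.** *Under the assumptions of Theorem 5.2, the following holds almost surely at every cluster point $\bar x$. If $f$ is $C^{1,1}$ near $\bar x$, then some limit of Hessians $\nabla^2f(x')$, as $x'\to\bar x$, is positive semidefinite. If $f$ is a finite sum of l.s.c. functions $f_i$ satisfying condition (QA) of [14] at $\bar x$, then there are pairs $(x_i^*,A_i)\in\bar\partial^2f_i(\bar x)$ with sum $(0,0)$.*

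*Proof.* Apply Proposition 6.1 and Theorem 5.1 of [14]. $\square$

*Proof of Theorem 5.1.* We may assume $\delta<1$. We use Section 3 with $\delta/2$ in place of $\delta$. Put $s=2K_1\sigma$ and $\kappa=\kappa_0(2K_1+1)^2$. Let $K$ be a large constant, to be chosen below. Work on the intersection of the events of Theorem 3.1, Lemma 3.2 and Theorem 4.1, which has overwhelming probability.

Suppose that $x_k\in S$ for all $k\le\gamma^{-1-\delta}$. Then $x(t)\in S$ on $[0,\gamma^{-\delta/2}]$. By Theorem 3.1 the path is $K_1\sigma$-flat on a subinterval of length $L\ge\ell^3$. It is therefore $s$-flat there in a rounded frame, and this frame satisfies (4). Let $J$ be given by Lemma 3.3. Along the path on $J$, inequality (7) gives $|\eta|\le\frac14\|w\|^2+C\sigma^2$. So (5) with $p=0$ and the bound $|e|\le s^2L$ yield $\int_J\|w\|^2dt\le C\sigma^2L$. Since $\|w\|^2$ varies by $O(\gamma)$ during a step,
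$$\sum_{t_i\in J}\gamma_i\|w_i\|^2\le C_1\sigma^2L, \tag{19}$$
where $C_1$ does not depend on $K$.

Next we check that $(t_i,x_i)$ is admissible whenever $[t_i,t_i+\ell]\subset J$. We may assume that $\|w_i\|^2<K\sigma^2$. Consider a point of the magnification at which $\tau,\|Y\|,|G|,\|\nabla G\|\le\ell$. In the original variables it satisfies
$$\|w\|\le\sigma\ell,\qquad\|z-c\|\le sL+(\sqrt K+2\ell)\sigma,\qquad|e|\le s^2L+\sigma^2\ell.$$
These bounds imply (8) for small $\gamma$, and then (7) implies (13).

By Theorem 4.1, the left side of (19) is at least $K\sigma^2L/(4\kappa_0)$ for small $\gamma$. This is a contradiction if $K>4\kappa_0C_1$. $\square$

*Proof of Theorem 5.2.* Choose $\nu\in(0,1/4)$ with $\alpha(1+3\nu)<1$. For each $k$ put $\gamma=c_2k^{-\alpha}$. The iterates $x_k,\dots,x_{2k}$ form the beginning of a $\gamma$-run with $\vartheta=c_1/(2c_2)$. For large $k$ they cover the window $I_k=[t_k,t_k+\gamma^{-3\nu}]$.

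By the Borel–Cantelli lemma, two facts hold almost surely. First, (5) holds on $I_k$ for all large $k$. We use it in the zero frame, where $e=F$, $w=\nabla F$ and $\eta=0$. Second, let $S$ be the intersection of $D$ with a closed ball of rational center and radius, and suppose $S$ contains no second order stationary point. Then, for all large $k$, the run does not stay in $S$ during the $\gamma^{-1-\nu/2}$ steps following $k$. It therefore suffices to prove that the displacement during these steps tends to zero.

Consider a subinterval of $I_k$ on which $\operatorname{dist}(F,\mathcal V)\ge\gamma^\nu$. By (O3) and (5) with $p=0$,
$$[F]_{t'}^{t''}\le-C^{-1}\gamma^{2\nu}(t''-t')+\sigma^2\ell^2$$
on this subinterval. So its length is $O(\gamma^{-2\nu})$, and $F$ increases on it by at most $\sigma^2\ell^2$. It follows that $F(x_k)$ crosses upward any fixed compact interval disjoint from $\mathcal V$ only finitely often. Hence $F(x_k)$ converges to some $F_\infty\in\mathcal V$.

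A maximal subinterval of this kind which meets the middle third of $I_k$ begins and ends at values within $\gamma^\nu+O(\gamma)$ of $F_\infty$. Thus $|F-F_\infty|\le2\gamma^\nu$ on the middle third. Every large time lies in the middle third of some window, so
$$F(x_k)-F_\infty=O(k^{-\alpha\nu}).$$
Also $\nabla F(x_k)\to0$. Otherwise, by Lemma 2.1, $\|\nabla F\|$ would be bounded below on infinitely many time intervals of fixed length, and (5) would contradict the convergence of $F(x_k)$.

Finally, apply (5) on $[t_k,t_k+\gamma^{-\nu/2}]$ with an arbitrary $p$ of norm $\gamma^{3\nu/4}$. It shows that the increments of $(p|z)$ are at most $C\gamma^\nu$. So $z$ moves by $O(\gamma^{\nu/4})$ on this interval. As $x-z=\nabla F(x)\to0$, the displacement of $x$ tends to zero as well. $\square$

## 6. COMPARISON WITH EARLIER WORK

For a $C^2$ function, second order stationarity means that the gradient vanishes and the Hessian is positive semidefinite. In that case nonconvergence to the other points goes back to Pemantle [21] and Brandière and Duflo [3], and escape times were studied by Kifer [15] and by Ge, Huang, Jin and Yuan [11]. These results need no definability.

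The closest nonsmooth results are those of Davis, Drusvyatskiy and Jiang [8] and of Bianchi, Hachem and Schechtman [1]; see also [22]. They concern the *active strict saddles* introduced in [7]. Such a critical point $\bar x$ lies on a $C^2$ manifold $\mathcal M$ with three properties: $f|_{\mathcal M}$ is $C^2$, its Hessian at $\bar x$ has a negative eigenvalue, and the subgradients at nearby points outside $\mathcal M$ are bounded away from zero.

**Proposition 6.1.** *Under (H1), an active strict saddle is not second order stationary.*

*Proof.* Let $(x_j^*,A_j)\in\partial_-^2f(x_j)$ tend to $(0,0)$, with $x_j\to\bar x$. Then $x_j\in\mathcal M$ for large $j$. Restrict the inequality of Definition 2.1 to $\mathcal M$. In a chart, it shows that the Hessian of $f|_{\mathcal M}$ at $x_j$ is at least $-C(\|A_j\|+\|x_j^*\|)\,\mathrm{Id}$. In the limit, the Hessian at $\bar x$ is positive semidefinite. $\square$

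So our theorems cover these saddles. They also cover saddles with no active manifold.

**Examples.** (a) On the unit disc let $f=r^2\cos3\theta$ in polar coordinates. This function is semialgebraic and $C^{1,1}$, but not $C^2$, so it has no active manifold at the origin. Away from the origin its Hessian has determinant $-14\cos^23\theta-9\sin^23\theta\le-9$. By [14, Proposition 6.1], the origin is not second order stationary.

Since $f$ is odd, the convexified generalized Hessian of [13] contains the zero matrix. Stationarity tests based on that convex hull (see [12] for algorithms) do not reject the origin, whereas the limiting subjet does.

(b) Let $f=g+\|\cdot\|_1$ near $\bar x$, with $g$ definable and $C^2$. Suppose that $(\nabla^2g(\bar x)v|v)<0$ for some $v$ whose support is contained in that of $\bar x$. Near $\bar x$ the function $f$ is strongly concave in the direction $v$, so $\bar x$ is not second order stationary. Strict complementarity is not needed.

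(c) The limiting subjet cannot be replaced by the Fréchet subjet in Theorem 5.1. On $[-1,1]$ let $f(x)=x^4$ for $x\ge0$ and $f(x)=-x^2$ for $x\le0$. Then $(0,0)\notin\partial_-^2f(x)$ for all $x\in S=[-1/2,1/2]$. Start at $1/4$ with constant step $\gamma$. During $\gamma^{-1-\delta}$ steps the noiseless iterates stay above $\gamma^{\delta/2}/C$.

The gradient step is nonexpansive on $[0,1/2]$. So, until the run leaves this interval, its mean square distance from the noiseless iterates grows by at most $B^2\gamma^2$ per step. The probability of leaving is therefore $O(\gamma^{1-2\delta})$, which tends to zero when $\delta<1/2$.

In other respects the earlier theorems are more general than ours. The paper [1] allows unbounded noise and $\alpha=1$, and [8] treats regular functions which are not paraconvex. We do not know whether Theorem 5.2 holds for $\alpha=1$, or whether the factor $\gamma^{-\delta}$ in Theorem 5.1 can be replaced by a logarithm. Our constants come from compactness arguments and are not explicit. For general semialgebraic Lipschitzian functions, the method can be attracted even by a point with directions of linear decrease [18], [19], so some regularity of $f$ is needed.
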